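# Exact Recovery with Nonlinear Latent Diffusion Decoders: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rout et al. proved that a latent diffusion model recovers the ground truth of a noiseless, identifiable linear inverse problem when its decoder is linear. We extend exact recovery to nonlinear, non-smooth decoders and determine how much nonlinearity can be tolerated. Suppose the measured decoder stretches any two parallel latent segments by squared factors whose ratio is at most $1+\varepsilon$. Linear decoders have $\varepsilon=0$. In latent dimension $k$, write $\varepsilon=aK_*/\ln^2k$, where $K_*=14.20\ldots$ is an explicit constant. For $a<1$, we recover every ground truth to relative error $\delta$ with $O(k\log(1/\delta))$ decoder calls. For $a>1$, the optimal number of calls is $\exp(k^{1-1/\sqrt a+o(1)})$. The lower bound holds even with derivatives, an exact encoder and full knowledge of the latent prior.

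## 1 Introduction

This paper concerns the recovery of an image $\mathcal D(z^*)$ from linear measurements, where $\mathcal D$ is the decoder of a pre-trained latent diffusion model [2]. Guarantees for generative priors fall into two groups, according to whether the prior lives in pixel space or behind a decoder.

In pixel space, the success of heuristics such as DPS [3] has led to an extensive theory. Asymptotically consistent samplers are known [4]. Polynomial-time guarantees hold for priors of small susceptibility [5], log-concave priors [6] and sparse priors [7], while the general problem is intractable [8, 9]. In all of these results the measurement is linear in the variable being diffused.

A decoder destroys that linearity. Rout et al. [1] introduced Posterior Sampling with Latent Diffusion (PSLD) for this situation. Their main result (Theorem 3.8) shows that PSLD returns the ground truth when the decoder is a linear isometry and the noiseless measurements determine the latent. Recent analyses of latent solvers also use a linear autoencoder [10] or assume strong log-concavity [11].

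Nonlinear decoders have mostly been studied in compressed sensing. Bora et al. [12] showed that a global minimizer of the measurement error is accurate, but did not show how to find one efficiently. Efficient algorithms assume an oracle that projects onto the range of the decoder [13], random network weights [14], or near-isometry together with a smoothness condition [15, 16]. To our knowledge, it was not known whether a bound on metric distortion alone permits anything better than exhaustive search.

We answer this question with matching upper and lower bounds.

**Contributions.**

1. We extend the exact recovery theorem of [1] to nonlinear decoders. The guarantee holds for every ground truth, and hence for every latent prior. It tolerates noise and needs no smoothness, projection oracle or warm start (Theorem 3.4).
2. We prove a lower bound for all algorithms that access the decoder through its values and derivatives (Theorem 3.5).
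3. We locate the transition from polynomial to superpolynomial cost, including its leading constant, and find the exponent of the cost above it (Theorem 3.6).

## 2 Background and Method

**Notation.** The decoder is $\mathcal D:\mathbb R^k\to\mathbb R^d$, the encoder is $\mathcal E:\mathbb R^d\to\mathbb R^k$, and the measurement operator is $\mathcal A\in\mathbb R^{m\times d}$. The encoder is *exact* if $\mathcal E\circ\mathcal D$ is the identity. We call $F=\mathcal A\circ\mathcal D$ the *measured decoder* and $F(z)-F(z')$ a *chord*. The angle between two vectors is $\angle(p,q)\in[0,\pi]$. The letters $c,C$ denote positive absolute constants that may change between lines. We put

$$\lambda=\max_{u>0}\frac{u}{\cosh u}=0.6627\ldots,\qquad K_*=\pi^2(1+\lambda^2)=14.20\ldots$$

Given measurements $y$, PSLD combines a gradient step on $\|y-F(z)\|^2$ with a step on the gluing objective

$$\big\|z-\mathcal E\big(\mathcal A^Ty+(I-\mathcal A^T\mathcal A)\mathcal D(z)\big)\big\|^2 .$$

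The analysis in [1] takes $\mathcal D(z)=\mathcal Sz$ and $\mathcal E=\mathcal S^T$, with $\mathcal S^T\mathcal S=I$ and $\mathcal{AS}$ injective. It minimizes the gluing objective exactly, which yields $(\mathcal{AS})^+y=z^*$. For nonlinear decoders this argument is unavailable, and the measurement error can have infinitely many local minima (Section 4).

### 2.1 Method

We perturb the current latent with Gaussian noise and decode the perturbed copies. Each copy is weighted by how well its measurements align with the current residual. The latent then moves toward the weighted mean.

Here is the intuition for the threshold. Let the current error be $rv$, with $v$ a unit vector. A random perturbation of length $r$ moves only about $r/\sqrt k$ along $v$. It therefore probes chords $\sqrt k$ times shorter than the residual. These short chords are informative as long as they make an acute angle with the residual.

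We show that a shrinking chord turns by at most

$$\gamma=\sqrt{\varepsilon/(1+\lambda^2)}$$

radians per unit of logarithmic scale. A right angle first becomes possible when $\gamma\ln\sqrt k=\pi/2$, that is, when $\varepsilon=K_*/\ln^2k$. Beyond this point the algorithm must wait for rare perturbations that move further along $v$.

Several ingredients are classical. The link between small distortion, bounded mean oscillation and logarithmic spirals is due to John [17]. Logarithmic dependence on dimension for near-isometries appears in [18, 19], and sharp rotation bounds for planar homeomorphisms appear in [20]. Gaussian smoothing and exponential weighting are standard in derivative-free optimization [21, 22]. Our lower bound hides information in narrow cones, in the spirit of [23], and reduces from function inversion, as in [8].

## 3 Theoretical Results

We analyze the following algorithm. It uses one Jacobian of $F$ and otherwise only values of $F$. The proofs are in Appendix A.

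> **Algorithm 1: Tilted latent descent**
>
> **Input:** $y$, a Jacobian $J$ of $F$, a noise bound $\sigma\ge0$, and parameters $\eta,\beta,N,T$.
>
> 1. Set $W=(J^TJ)^{-1/2}$ and $z=z_0:=J^+(y-F(0))$.
> 2. Repeat $T$ times:
>    - Set $R=\|y-F(z)\|$. If $R\le12\sigma/\eta$, leave the loop.
>    - Set $\hat e=(y-F(z))/R$ and $\tau=R/\sqrt k$.
>    - Draw independent $g_1,\dots,g_N\sim\mathcal N(0,I_k)$.
>    - Set $S=\sum_i\exp\!\big(\tfrac{\beta}{\tau}\langle\hat e,\,F(z+\tau Wg_i)-F(z)\rangle\big)\,g_i$.
>    - If $S\ne0$, update $z\leftarrow z+\tfrac{\eta R}{5}\,WS/\|S\|$.
> 3. Return $\hat z=z$ and the image $\mathcal D(\hat z)$.

### 3.1 Problem Setup

We observe $y=F(z^*)+n$ with $\|n\|\le\sigma$.

**Assumption 3.1 (Distortion $\varepsilon$).** For all $z,z',v\in\mathbb R^k$ and all $t,t'\ne0$,

$$\frac{\|F(z+tv)-F(z)\|^2}{t^2}\le(1+\varepsilon)\,\frac{\|F(z'+t'v)-F(z')\|^2}{t'^2}.$$

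**Assumption 3.2 (Identifiability).** The map $F$ is injective.

Assumption 3.1 compares only parallel segments, so it does not restrict the condition number of the problem. Every linear decoder satisfies it with $\varepsilon=0$, for every $\mathcal A$. In that case Assumption 3.2 is the condition $(\mathcal{AS})^T(\mathcal{AS})\succ0$ of [1].

Applied to the coordinate directions, Assumption 3.1 shows that $F$ is Lipschitz, hence differentiable almost everywhere. Let $J$ be its Jacobian at any point of differentiability. Write $\|z\|_J=\|Jz\|$ and $\kappa=\sqrt{1+\varepsilon}$. Letting $t$ or $t'$ tend to zero at that point gives

$$\kappa^{-1}\|z-z'\|_J\le\|F(z)-F(z')\|\le\kappa\|z-z'\|_J. \tag{1}$$

In particular $J$ is injective. When $\sigma=0$, the posterior under any latent prior is the point mass at $z^*$. As in [1], posterior sampling then means recovering $z^*$. We ask: *how large can $\varepsilon$ be before efficient recovery becomes impossible?*

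### 3.2 Exact Recovery using a Nonlinear Decoder

The algorithm rests on the following geometric fact.

**Proposition 3.3 (Turning Rate of Chords).** *Let Assumptions 3.1 and 3.2 hold with $\varepsilon\le c$. For $x,z\in\mathbb R^k$, $\|v\|_J=1$ and $0<t\le r$,*

$$\angle\big(F(x+tv)-F(x),\;F(z+rv)-F(z)\big)\le\gamma\ln\frac rt+C\sqrt\varepsilon\Big(1+\frac{\|x-z\|_J}{r}\Big).$$

The cost of recovery is governed by the effective dimension

$$k_\varepsilon=k\,e^{-\pi/\gamma}=k\exp\big(-\sqrt{K_*/\varepsilon}\big).$$

**Theorem 3.4 (Exact Recovery using a Nonlinear Decoder).** *There are absolute constants $\varepsilon_0,C_1>0$ such that the following holds. Let Assumptions 3.1 and 3.2 hold with $\varepsilon\le\varepsilon_0$. Choose $\eta\in(0,1/10]$ with $\eta\ge\sqrt\varepsilon$, and set*

$$\beta=\max\Big\{1,\ \frac{C_1\sqrt k}{\eta}\,e^{-(\pi/2-4\eta)/\gamma}\Big\},\qquad N=\big\lceil800\,k\,\eta^{-3}e^{16\beta^2}\big\rceil,$$

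*with $\beta=1$ if $\varepsilon=0$. For every $z^*$ and every $\|n\|\le\sigma$, Algorithm 1 satisfies*

$$\mathbb E\|\hat z-z^*\|_J^2\le e^{-\eta^2T/32}\,\|z_0-z^*\|_J^2+(13\sigma/\eta)^2 .$$

*For $\eta=\sqrt\varepsilon>0$, we have $N\le Ck\varepsilon^{-3/2}\exp(Ck_\varepsilon/\varepsilon)$.*

When $\sigma=0$, the output converges geometrically to the ground truth. When also $\varepsilon=0$, the map $F$ is affine and $z_0=z^*$. In the model of [1], $z_0$ is the minimizer of the gluing objective, so their recovery guarantee is this special case.

### 3.3 Limits of Recovery using a Latent Diffusion Model

Algorithm 1 uses neither the encoder nor the latent score. The next theorem shows that, in general, they cannot move the threshold. A *decoder call* at $z$ may now return $\mathcal D(z)$ together with any derivatives of $\mathcal D$ at $z$.

**Theorem 3.5 (Hardness of Recovery).** *Let $0<\varepsilon\le c$ and $\varepsilon^3k_\varepsilon\ge C$. There exist a latent prior $p$ on the unit sphere, an inpainting mask $\mathcal A\in\mathbb R^{2k\times3k}$, a linear encoder $\mathcal E$ and a finite family of decoders with the following properties.*

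1. *Every decoder in the family satisfies Assumptions 3.1 and 3.2, and $\mathcal E$ is exact for it.*
2. *Consider any randomized algorithm that knows $p,\mathcal A,\mathcal E$, receives $y=F(z^*)$ with $z^*\sim p$, and makes at most $N$ decoder calls. For some decoder in the family,*
$$\mathbb P\big(\|\hat z-z^*\|\le1/2\big)\le Ck(N+1)\exp(-c\,\varepsilon^3k_\varepsilon).$$

To combine the two bounds, consider noiseless instances that satisfy both assumptions and have an exact encoder. The algorithm is given $y,p,\mathcal A,\mathcal E$ and one Jacobian $J$. Let $Q(k,\varepsilon,\delta)$ be the least number of decoder calls with which some algorithm achieves

$$\|F(\hat z)-y\|\le\delta\,\|F(0)-y\|$$

with probability at least $2/3$ on every such instance. By (1), this criterion is equivalent to $\|\hat z-z^*\|_J\le\delta\|z^*\|_J$, up to a factor $1+\varepsilon$ in $\delta$.

**Theorem 3.6 (Sharp Threshold).** *Let $0<\delta\le1/4$ and $k\to\infty$.*

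1. *If $\varepsilon=aK_*/\ln^2k$ with $a<1$ fixed, then $Q=O_a(k\ln(1/\delta))$.*
2. *If $\varepsilon=aK_*/\ln^2k$ with $a>1$ and $\delta$ fixed, then $Q=\exp\big(k^{1-1/\sqrt a+o(1)}\big)$.*
3. *If $\varepsilon\in(0,c]$ and $\delta$ are fixed, then $c\,\varepsilon^3k_\varepsilon\le\ln Q\le C\,k_\varepsilon/\varepsilon$ for all large $k$.*

*Algorithm 1 attains all three upper bounds.*

Two features of these bounds deserve mention.

**Ambient dimension and conditioning.** The number of calls does not depend on $d$, $m$ or the condition number of $J$. Each call is followed by polynomially much arithmetic, so the algorithm runs in polynomial time below the threshold.

**Robustness to noise.** Below the threshold $\eta$ depends only on $a$. The final error is then $O_a(\sigma)$, even for adversarial noise.

## 4 Examples and Consequences

**Local minima at any positive distortion.** Take $k=1$ and $F(z)=ze^{i\varsigma\ln|z|}\in\mathbb C$. By inequality (8) below, its distortion is $O(\varsigma^2)$. For $z^*=1$ and $z>0$, the measurement error is $1-2z\cos(\varsigma\ln z)+z^2$. This oscillates around $1$ as $z\downarrow0$, so it has infinitely many spurious local minima for every $\varsigma>0$.

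**ReLU decoders with arbitrary weights.** Let $\mathcal D$ be injective and piecewise affine with $P$ pieces. Suppose $\mathcal D$ itself has distortion at most $aK_*/\ln^2k$, with $a<1$. As in [12], its chords lie in $P^2$ subspaces of dimension at most $2k+1$. A normalized Gaussian matrix with $m\ge C\zeta^{-2}(k+\ln P)$ rows preserves all their squared lengths up to $1\pm\zeta$, with probability $0.99$.

Taking $\zeta=c(1-a)/\ln^2k$ keeps $F$ below the threshold. Thus $O_a((k+\ln P)\ln^4k)$ Gaussian measurements suffice to recover every image in the range in polynomial time.

**Non-identifiable problems.** Without Assumption 3.2, inequality (1) still holds, so $F(z)=F(z')$ exactly when $Jz=Jz'$. Let $\Pi$ project onto $(\ker J)^\perp$ and take $\sigma=0$. Running Algorithm 1 on that subspace recovers $\Pi z^*$.

For the Gaussian latent prior of [1], the posterior is the law of $\Pi z^*+(I-\Pi)g$ with $g\sim\mathcal N(0,I_k)$. The law of $\hat z+(I-\Pi)g$ therefore converges geometrically to the true posterior in the Wasserstein distance $W_2$.

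**When gluing helps.** Let $\mathcal A$ be a mask, let $\mathcal E$ be exact, and let $\mathcal D\circ\mathcal E$ be $\Lambda$-Lipschitz. Suppose that $\|(I-\mathcal A^T\mathcal A)(x-x')\|\le\rho\|x-x'\|$ on the range of $\mathcal D$. Gluing, encoding and decoding then multiply the pixel error by at most $\Lambda\rho$, which gives recovery if $\Lambda\rho<1$. By (9), the hard instances of Theorem 3.5 have $\Lambda\rho\le\sqrt{1+\varepsilon}$. So this sufficient condition cannot be relaxed by any constant factor.

## 5 Conclusion

Exact recovery with a latent generative model survives a definite amount of nonlinearity. Below distortion $K_*/\ln^2k$, a simple noise-and-reweight iteration recovers every ground truth with a number of decoder calls linear in $k$. Above it, every algorithm needs superpolynomially many calls, and the same iteration has the optimal exponent.

**Limitations.** Assumption 3.1 is global, and we have not tested it on trained decoders. The threshold is asymptotic and the other constants are not optimized. For $\varepsilon>0$, recovery is exact in the limit rather than after finitely many steps. With noise, we bound the reconstruction error but do not sample the posterior.

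The lower bound concerns query access and uses a discrete latent prior. It does not cover nearest-point encoders, which supply the projection oracle of [13]. Whether typical Gaussian latents permit larger distortion is not settled here.

## A Technical Proofs

**Normalization.** Replacing $F$ by $z\mapsto F(Wz)$ preserves both assumptions. In Sections A.1 and A.2 we therefore take $J^TJ=I$, so that $\|\cdot\|_J$ is the Euclidean norm. We take $\varepsilon$ small enough that $\kappa\le1.01$.

For nonzero vectors $p,q$,

$$\angle(p,q)\le\pi\,\|p-q\|/\|p\|. \tag{2}$$

This is trivial if $\|p-q\|\ge\|p\|$. Otherwise the angle is acute and its sine is at most $\|p-q\|/\|p\|$.

### A.1 Proof of Proposition 3.3

The constant $K_*$ comes from a statement about curves.

**Lemma A.1.** *Let $\Gamma:\mathbb R\to\mathbb R^m$ satisfy $|x-x'|\le\|\Gamma(x)-\Gamma(x')\|\le\sqrt{1+\varepsilon}\,|x-x'|$, with $\varepsilon\le c$. For $0<x_1\le x_2$,*

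$$\angle\big(\Gamma(x_1)-\Gamma(-x_1),\;\Gamma(x_2)-\Gamma(-x_2)\big)\le\gamma\ln(x_2/x_1)+C\sqrt\varepsilon .$$

*Proof.* Let $f=\Gamma'$, so that $\|f\|^2\le1+\varepsilon$ almost everywhere. The mean of $f$ over an interval is a difference quotient of $\Gamma$, and so has norm at least $1$. Hence, for $U$ uniform on any interval,

$$\mathbb E\|f(U)-\mathbb Ef(U)\|^2\le\varepsilon. \tag{3}$$

We construct a weighted average of $f$ at scale $e^s$ that moves slowly with $s$ and stays close to the difference quotient at that scale.

*The weight.* Let $u_*$ maximize $u/\cosh u$, and let $X$ be uniform on $[-e^{-2u_*},1]$. Then $\ln|X|$ has the law of $-E-2u_*B$, where $E$ is a standard exponential variable and $B$ is an independent Bernoulli variable of mean $1/(1+e^{2u_*})$. Therefore

$$\operatorname{Var}(\ln|X|)=1+\frac{u_*^2}{\cosh^2u_*}=1+\lambda^2 .$$

The density $\omega$ of $|X|$ is supported on $[0,1]$ and bounded by $2$. For $x>0$ define

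$$\psi(x)=\frac{\omega(x)\,(\ln x-\mathbb E\ln|X|)}{1+\lambda^2},\qquad w(x)=-\frac1x\int_0^x\psi .$$

Since $\int_0^1\psi=0$, the function $w$ vanishes for $x\ge1$. It satisfies $|w(x)|\le C(1+|\ln x|)$, so $\|w\|_{L^2}\le C$. By Fubini's theorem,

$$\int_0^1w=\int_0^1\psi(x)\ln x\,dx=1 .$$

With $f_e(x)=\tfrac12(f(x)+f(-x))$, set

$$\mu(s)=\int_0^1w(x)f_e(e^sx)\,dx .$$

*The average has speed at most $\gamma$.* Substituting $x=e^{u-s}$ gives

$$\mu(s)=\int_{\mathbb R}\Omega(u-s)f_e(e^u)\,du,\qquad\Omega(u)=-\int_0^{e^u}\psi .$$

The function $\Omega$ is absolutely continuous, and both $\Omega$ and $\Omega'(u)=-e^u\psi(e^u)$ are integrable. Since $f_e$ is bounded, $\mu$ is continuously differentiable, with

$$\mu'(s)=\int_0^1\psi(x)f_e(e^sx)\,dx=\frac{\operatorname{Cov}\big(\ln|X|,f(e^sX)\big)+\operatorname{Cov}\big(\ln|X|,f(-e^sX)\big)}{2(1+\lambda^2)} .$$

Both $e^sX$ and $-e^sX$ are uniform on intervals. By (3) and Cauchy–Schwarz, each covariance has norm at most $\sqrt{(1+\lambda^2)\varepsilon}$. Thus $\|\mu'(s)\|\le\gamma$.

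*The average follows the chord.* Let

$$\bar f(s)=\frac{\Gamma(e^s)-\Gamma(-e^s)}{2e^s}=\int_0^1f_e(e^sx)\,dx .$$

Convexity and (3) on $[-e^s,e^s]$ give $\int_0^1\|f_e(e^sx)-\bar f(s)\|^2dx\le\varepsilon$. Since $\int w=1$,

$$\|\mu(s)-\bar f(s)\|\le\|w\|_{L^2}\sqrt\varepsilon\le C\sqrt\varepsilon .$$

As $\|\bar f(s)\|\ge1$, we obtain $\|\mu(s)\|\ge1-C\sqrt\varepsilon$. By (2), also $\angle(\mu(s),\bar f(s))\le C\sqrt\varepsilon$.

The unit vector $\mu/\|\mu\|$ therefore moves on the sphere at speed at most $\gamma/(1-C\sqrt\varepsilon)$. By the triangle inequality on the sphere, the angle in the statement is at most

$$\frac{\gamma\ln(x_2/x_1)}{1-C\sqrt\varepsilon}+C\sqrt\varepsilon .$$

This proves the lemma when $\gamma\ln(x_2/x_1)\le\pi$. In the remaining case the lemma is trivial. $\square$

*Proof of Proposition 3.3.* Put $x'=x+\tfrac{t-r}{2}v$. The segments $[x,x+tv]$ and $[x',x'+rv]$ lie on one line and have the same midpoint.

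Restrict $F$ to this line, with the midpoint as origin, and divide by the infimum of its stretch factors there. This infimum is positive by (1). By Assumption 3.1, the resulting curve satisfies the hypothesis of Lemma A.1. Hence

$$\angle\big(F(x+tv)-F(x),\,\Delta'\big)\le\gamma\ln(r/t)+C\sqrt\varepsilon,\qquad\Delta':=F(x'+rv)-F(x').$$

It remains to compare $\Delta'$ with $\Delta:=F(z+rv)-F(z)$. For any quadrilateral $P_1P_2P_3P_4$, the quantity $\|P_1-P_2+P_3-P_4\|^2$ equals the sum of the squared sides minus the sum of the squared diagonals.

Apply this to the image under $F$ of the parallelogram $z,\ z+rv,\ x'+rv,\ x'$. In the parallelogram itself, both sums equal $2(r^2+\|x'-z\|^2)$. By (1),

$$\|\Delta-\Delta'\|^2\le2(\kappa^2-\kappa^{-2})\big(r^2+\|x'-z\|^2\big)\le4\varepsilon\big(r^2+\|x'-z\|^2\big).$$

We have $\|\Delta\|\ge r/\kappa$ and $\|x'-z\|\le\|x-z\|+r$. So (2) gives $\angle(\Delta,\Delta')\le C\sqrt\varepsilon\,(1+\|x-z\|/r)$. Adding the two angles completes the proof. $\square$

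### A.2 Proof of Theorem 3.4

The next lemma relates the mean of a tilted Gaussian to increments of a prescribed length $s$. It lets us use chords that are long enough to be informative.

**Lemma A.2.** *Let $h:\mathbb R^k\to\mathbb R$ be $2$-Lipschitz and let $\beta>0$. Put $Z=\mathbb Ee^{\beta h(g)}$ for $g\sim\mathcal N(0,I_k)$. Let $\nu$ have density $e^{\beta h}/Z$ with respect to $\mathcal N(0,I_k)$, and let $b$ be its mean. Then:*

1. *$\|b\|\le2\beta$ and $\mathbb E_\nu\|g\|\le\sqrt k+2\beta$.*
2. *For every unit vector $v$ and every $s>0$,*
$$\langle b,v\rangle\ge\beta\,\mathbb E_\nu\frac{h(g+sv)-h(g)}{s}-\frac s2 .$$
3. *For independent standard Gaussians $g_i$, the vector $\hat b=(NZ)^{-1}\sum_{i\le N}e^{\beta h(g_i)}g_i$ satisfies $\mathbb E\|\hat b-b\|^2\le2ke^{16\beta^2}/N$.*

*Proof.* Gaussian integration by parts gives $b=\beta\,\mathbb E_\nu\nabla h$ and

$$\mathbb E_\nu\|g\|^2=k+\beta\,\mathbb E_\nu\langle g,\nabla h\rangle\le k+2\beta\big(\mathbb E_\nu\|g\|^2\big)^{1/2}.$$

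These imply part 1.

For part 2, let $\varphi$ be the Lebesgue density of $\nu$. Since $\mathbb E_\nu[\varphi(g+sv)/\varphi(g)]=1$, Jensen's inequality gives

$$0\ge\mathbb E_\nu\ln\frac{\varphi(g+sv)}{\varphi(g)}=\beta\,\mathbb E_\nu[h(g+sv)-h(g)]-s\langle b,v\rangle-\frac{s^2}{2}.$$

For part 3, subtract a constant so that $\mathbb Eh=0$. Then $Z\ge1$, and Gaussian concentration gives $\mathbb Ee^{4\beta h}\le e^{32\beta^2}$. The estimator $\hat b$ is unbiased and $\mathbb E\|g\|^4\le3k^2$. By Cauchy–Schwarz,

$$N\,\mathbb E\|\hat b-b\|^2\le\mathbb E\big[e^{2\beta h}\|g\|^2\big]\le2ke^{16\beta^2}.\qquad\square$$

*Proof of Theorem 3.4.* The constant $C_1$ is fixed in Step 1 and depends only on the constant in Proposition 3.3. We then choose $\varepsilon_0$ so small that $C_1\varepsilon^{-1/2}e^{-1/\sqrt\varepsilon}\le1$ for $0<\varepsilon\le\varepsilon_0$. Since $\eta\ge\sqrt\varepsilon\ge\gamma$ and $\pi/2-4\eta\ge1$, this ensures

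$$1\le\beta\le\sqrt k .$$

Consider a round that does not stop, and condition on its starting point $z$. Then $R>12\sigma/\eta$, so $z\ne z^*$. Write $z^*=z+rv$ with $\|v\|=1$. By (1), we have $r/\kappa-\sigma\le R\le\kappa r+\sigma$. Together with (2), this gives

$$r\ge10\sigma/\eta,\qquad0.9r\le R\le1.1r,\qquad\angle\big(\hat e,\,F(z^*)-F(z)\big)\le\eta. \tag{4}$$

Let $h(g)=\langle\hat e,F(z+\tau g)-F(z)\rangle/\tau$. This function is $2$-Lipschitz. We use the notation of Lemma A.2, and note that $S$ is a positive multiple of $\hat b$.

*Step 1: the tilted mean points toward the ground truth.* Take $s=\beta\eta$ and $t=\tau s$. By (4) and $\beta\le\sqrt k$, we have $t\le r$. Also

$$\ln(r/t)\le1+\ln\big(\sqrt k/(\beta\eta)\big).$$

The choice of $\beta$ therefore gives

$$0\le\theta_0:=\gamma\ln(r/t)+\eta\le\frac\pi2-3\eta-\gamma(\ln C_1-1). \tag{5}$$

For $g\in\mathbb R^k$, put $x=z+\tau g$ and $\theta(g)=\angle\big(\hat e,\,F(x+tv)-F(x)\big)$. Proposition 3.3 and (4) show that

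$$\theta(g)\le\theta_0+C\sqrt\varepsilon\,\big(1+\|g\|/\sqrt k\big).$$

By (1), the ratio $\|F(x+tv)-F(x)\|/t$ differs from $1$ by at most $\varepsilon$. Cosine is decreasing and $1$-Lipschitz on $[0,\pi]$, so

$$\frac{h(g+sv)-h(g)}{s}\ge\cos\theta(g)-\varepsilon\ge\cos\theta_0-C\sqrt\varepsilon\,\big(1+\|g\|/\sqrt k\big).$$

Part 1 of Lemma A.2 gives $\mathbb E_\nu\|g\|\le3\sqrt k$. Using (5) and the bound $\cos\theta\ge\frac2\pi(\frac\pi2-\theta)$ on $[0,\pi/2]$, we obtain

$$\mathbb E_\nu\frac{h(g+sv)-h(g)}{s}\ge\frac{6\eta}{\pi}+\frac{2\gamma}{\pi}(\ln C_1-1)-C\sqrt\varepsilon .$$

Since $\gamma$ is a fixed multiple of $\sqrt\varepsilon$, a large absolute constant $C_1$ makes the right side at least $3\eta/2$. Part 2 of Lemma A.2 now yields

$$\langle b,v\rangle\ge\beta\eta .$$

*Step 2: one round contracts the error.* Call the round *good* if $\|\hat b-b\|\le\beta\eta/2$. By part 3 of Lemma A.2 and Markov's inequality, it fails to be good with probability at most

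$$\frac{8ke^{16\beta^2}}{N\eta^2}\le\frac{\eta}{100}.$$

In a good round, $\langle\hat b,v\rangle\ge\beta\eta/2$ and $\|\hat b\|\le2.05\beta$. Thus $\langle S/\|S\|,v\rangle\ge\eta/5$. By (4), the new point $z_+$ satisfies

$$\|z_+-z^*\|^2\le r^2-\frac{\eta^2}{25}R(2r-R)\le\Big(1-\frac{\eta^2}{26}\Big)r^2 .$$

In every round, $\|z_+-z^*\|^2\le(1+0.22\eta)^2r^2\le(1+\eta/2)r^2$. Consequently

$$\mathbb E\|z_+-z^*\|^2\le\Big[1-\frac{\eta^2}{26}+\frac{\eta}{100}\Big(\frac\eta2+\frac{\eta^2}{26}\Big)\Big]r^2\le\Big(1-\frac{\eta^2}{32}\Big)r^2. \tag{6}$$

*Step 3: iteration.* Apply (6) inductively to the squared error multiplied by the indicator that the algorithm has not stopped. Runs that complete all $T$ rounds then contribute at most $e^{-\eta^2T/32}\|z_0-z^*\|^2$ to the expected squared error. A run that stops has error at most $\kappa(R+\sigma)\le13\sigma/\eta$. This proves the error bound.

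Finally, if $\eta=\sqrt\varepsilon$, then $\eta/\gamma$ is an absolute constant. Hence $\beta^2\le1+Ck_\varepsilon/\varepsilon$, which gives the bound on $N$. $\square$

### A.3 Proof of Theorem 3.5

The prior will be uniform on a code. Inside a cone around each codeword, the decoder turns that codeword through a right angle at nearly the rate $\gamma$. A hidden permutation determines where it ends up.

Set

$$\zeta=\varepsilon^{3/2},\qquad\gamma_0=\gamma\sqrt{1-13\sqrt\varepsilon},\qquad\alpha=e^{-\pi/(2\gamma_0)} .$$

Since $0\le\pi/\gamma_0-\pi/\gamma\le C$, we have $ck_\varepsilon\le\alpha^2k\le k_\varepsilon$. By hypothesis, $\zeta^2\alpha^2k$ is therefore at least a large constant.

*Step 1: the code.* We use the following standard fact [24, Theorem 9.2]. Let $V\in\mathbb R^{k\times M}$ have independent uniform entries $\pm k^{-1/2}$. If $k\ge C\zeta^{-2}\ell\ln(eM)$, then with probability at least $3/4$,

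$$(1-\zeta)\|\xi\|^2\le\|V\xi\|^2\le(1+\zeta)\|\xi\|^2\quad\text{for all $\ell$-sparse }\xi. \tag{7}$$

Take $\ell=\lceil4/\alpha^2\rceil$ and $M=\lfloor\exp(c\zeta^2\alpha^2k)\rfloor$, with $c$ small enough that this fact applies. The columns $v_1,\dots,v_M$ are unit vectors. By Hoeffding's inequality, $|\langle v_i,v_j\rangle|<\alpha$ for all $i\ne j$, except with probability at most $M^2e^{-k\alpha^2/2}\le1/4$.

Fix a matrix with both properties, and let $p$ be uniform on its columns. By (7), every set $\mathcal I$ of at most $\ell$ indices satisfies

$$\sum_{j\in\mathcal I}\langle v_j,x\rangle^2\le(1+\zeta)\|x\|^2\qquad\text{for all }x\in\mathbb R^k .$$

*Step 2: the decoders.* For $z\in\mathbb R^k$ define

$$\varrho(z)=\max\{\|z\|,1\},\qquad b_j(z)=\langle v_j,z\rangle,\qquad t_j(z)=b_j(z)/\varrho(z).$$

With $\vartheta(t)=\gamma_0\ln\max\{|t|/\alpha,1\}$, define real functions $p_j,q_j$ by

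$$p_j(z)+iq_j(z)=b_j(z)\,e^{i\vartheta(t_j(z))}.$$

For a permutation $\chi$ of $\{1,\dots,M\}$, let

$$F_\chi(z)=\Big(z+\sum_j\big(p_j(z)-b_j(z)\big)v_j,\ \ \sum_jq_j(z)\,v_{\chi(j)}\Big)\in\mathbb R^{2k}.$$

The decoder is $\mathcal D_\chi(z)=(z,F_\chi(z))$. The mask $\mathcal A$ reveals the last $2k$ coordinates. The encoder returns the first $k$ coordinates, and so is exact.

Call $j$ *active* at $z$ if $|t_j(z)|\ge\alpha$. An inactive index contributes nothing to $F_\chi$ in a neighborhood of $z$. Fewer than $2/\alpha^2$ indices are active at any point. Otherwise, some $\lceil2/\alpha^2\rceil$ of them would give $2\le\sum t_j(z)^2\le1+\zeta$.

At $z=v_j$ only $j$ is active, and $\vartheta(1)=\pi/2$. Therefore

$$F_\chi(v_j)=(0,v_{\chi(j)}).$$

Near the origin no index is active, so $F_\chi(z)=(z,0)$ there.

*Step 3: two elementary inequalities.* Suppose $t,t'\ne0$ and $|\theta|\le\gamma_0\big|\ln|t/t'|\big|$. Then

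$$-\lambda^2\gamma_0^2\,(t-t')^2\le2tt'(1-\cos\theta)\le\gamma_0^2\,(t-t')^2. \tag{8}$$

To see this, write $|t/t'|=e^{2u}$. The middle term has absolute value at most $4\gamma_0^2u^2|tt'|$.

- If $tt'>0$, it is nonnegative and $(t-t')^2=4tt'\sinh^2u\ge4u^2tt'$.
- If $tt'<0$, it is nonpositive and $(t-t')^2=4|tt'|\cosh^2u\ge4u^2|tt'|/\lambda^2$.

Inequality (8) also holds trivially, for every $\theta$, when $tt'=0$.

Next, write $\varrho=\varrho(z)$ and $\varrho'=\varrho(z')$. Expanding the squares gives

$$\|z-z'\|^2-\varrho\varrho'\Big\|\frac z\varrho-\frac{z'}{\varrho'}\Big\|^2=(\varrho-\varrho')\Big(\frac{\|z\|^2}{\varrho}-\frac{\|z'\|^2}{\varrho'}\Big)\ge0 .$$

The sign follows because both $\varrho(z)$ and $\|z\|^2/\varrho(z)$ are nondecreasing in $\|z\|$.

*Step 4: the distortion.* Fix $z\ne z'$, and let $\mathcal I$ be the set of indices active at either point. Then $|\mathcal I|\le\ell$. Let $\Delta b,\Delta p,\Delta q\in\mathbb R^{\mathcal I}$ collect the differences of $b_j,p_j,q_j$ between $z$ and $z'$. With $t_j=t_j(z)$ and $t_j'=t_j(z')$,

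$$Y:=\|\Delta p\|^2+\|\Delta q\|^2-\|\Delta b\|^2=\varrho\varrho'\sum_{j\in\mathcal I}2t_jt_j'\big(1-\cos(\vartheta(t_j)-\vartheta(t_j'))\big).$$

Steps 1 and 3 give $\varrho\varrho'\sum_{j\in\mathcal I}(t_j-t_j')^2\le(1+\zeta)\|z-z'\|^2$. The function $\vartheta$ is $\gamma_0$-Lipschitz in $\ln|t|$, so (8) yields

$$-(1+\zeta)\lambda^2\gamma_0^2\le\frac{Y}{\|z-z'\|^2}\le(1+\zeta)\gamma_0^2 .$$

Now expand the squared chord:

$$\|F_\chi(z)-F_\chi(z')\|^2=\|z-z'\|^2+2\langle\Delta b,\Delta p-\Delta b\rangle+\Big\|\sum_{j\in\mathcal I}(\Delta p_j-\Delta b_j)v_j\Big\|^2+\Big\|\sum_{j\in\mathcal I}\Delta q_j\,v_{\chi(j)}\Big\|^2 .$$

By (7), this differs from $\|z-z'\|^2+Y$ by at most

$$\zeta\big(\|\Delta p-\Delta b\|^2+\|\Delta q\|^2\big)\le\zeta\big(4\|\Delta b\|^2+2Y\big)\le5\zeta\|z-z'\|^2 .$$

Therefore

$$L_-\le\frac{\|F_\chi(z)-F_\chi(z')\|^2}{\|z-z'\|^2}\le L_+,\qquad L_-=1-\lambda^2\gamma_0^2-6\zeta,\quad L_+=1+\gamma_0^2+6\zeta. \tag{9}$$

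Since $(1+\lambda^2)\gamma_0^2=\varepsilon-13\zeta$, for small $\varepsilon$ we have

$$(1+\varepsilon)L_--L_+=\zeta-\varepsilon(\lambda^2\gamma_0^2+6\zeta)\ge0 .$$

Also $L_->0$. Thus $F_\chi$ satisfies Assumptions 3.1 and 3.2.

*Step 5: counting calls.* Draw $\chi$ and $j^*$ independently and uniformly, and let $z^*=v_{j^*}$. The measurement reveals only $i^*=\chi(j^*)$. The prior, the mask and the encoder do not depend on $\chi$.

Distinct codewords are at distance greater than $\sqrt{2-2\alpha}>1$. An output within $1/2$ of $z^*$ therefore identifies $j^*=\chi^{-1}(i^*)$.

A decoder call at $z$, including all derivatives, is determined by the values of $\chi$ on the indices active at $z$. So $N$ calls can be simulated with at most $2N/\alpha^2\le2kN$ evaluations of $\chi$. Count the final guess as one more evaluation.

Until $j^*$ is found, it is uniform on the indices not yet evaluated. The success probability is therefore at most $(2kN+1)/M$. Since $M\ge\frac12\exp(c\,\varepsilon^3k_\varepsilon)$, the claimed bound holds on average over $\chi$, and hence for some $\chi$. $\square$

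### A.4 Proof of Theorem 3.6

*Upper bounds.* Take $\sigma=0$. The definition of $z_0$ and (1) give

$$\|z_0-z^*\|_J\le\|z_0\|_J+\|z^*\|_J\le(1+\kappa)\|F(0)-y\| .$$

By Theorem 3.4, inequality (1) and Markov's inequality, $T=\lceil C\eta^{-2}\ln(1/\delta)\rceil$ rounds achieve accuracy $\delta$ with probability $2/3$.

For part 1, take $\eta=(1-\sqrt a)/10$, which exceeds $\sqrt\varepsilon$ for large $k$. We may assume $a>0$. Then $\gamma=\pi\sqrt a/\ln k$, and

$$\sqrt k\,e^{-(\pi/2-4\eta)/\gamma}=k^{\frac12-\left(\frac12-\frac{4\eta}{\pi}\right)/\sqrt a}\longrightarrow0 ,$$

because $4\eta/\pi<(1-\sqrt a)/2$. So $\beta=1$ and $N=O_a(k)$ for large $k$, which proves part 1.

For parts 2 and 3, take $\eta=\sqrt\varepsilon$. Theorem 3.4 gives

$$\ln Q\le Ck_\varepsilon/\varepsilon+O(\ln k).$$

*Lower bounds.* In the family of Section A.3, the Jacobian at the origin does not depend on $\chi$, so supplying it reveals nothing. Also $\|F_\chi(0)-y\|=1$. By (9), a residual of at most $1/4$ forces $\|\hat z-z^*\|\le1/2$. Theorem 3.5 then gives

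$$\ln Q\ge c\,\varepsilon^3k_\varepsilon-O(\ln k).$$

In part 2, $k_\varepsilon=k^{1-1/\sqrt a}$ and $\varepsilon=k^{-o(1)}$, so both bounds on $\ln Q$ equal $k^{1-1/\sqrt a+o(1)}$. In part 3, $k_\varepsilon$ is proportional to $k$, so the $O(\ln k)$ terms are absorbed. $\square$
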